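# Improving a shape without regret: the role of the observation region

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tracking problem for the Poisson equation is considered in which the design is an obstacle and part of the outer Dirichlet datum is missing. We ask when a reference obstacle can be replaced by another one that does at least as well for every value of the missing datum. For $C^2$ obstacles, a Lipschitz observation region and unrestricted missing data, every change of shape has infinite regret unless the observation region encloses one of the obstacles and has a real analytic outer boundary. Analyticity is the exact condition on this boundary. For every analytic hypersurface enclosing the reference obstacle, a thin observation shell along it admits a different obstacle of finite regret. If the source is analytic near the hypersurface, this obstacle is an improvement without regret for a suitable target. A similar, slightly weaker obstruction holds for the linearized regret of Kunisch and Simon. For instance, if the observation region is polyhedral, the observed states of their low-regret shapes return to the reference state as the bounds on the missing data grow and the regularization vanishes.

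## 1 Introduction

The no-regret principle of J.-L. Lions [11, 12] allows a reference control to be abandoned only for one that does no worse, whatever the missing data are. The principle is useful only if such competitors exist. Kunisch and Simon [10] recently carried it over to shape optimization. In this work we investigate whether, in their setting, the reference shape has any competitor at all.

Let $D\subset\mathbb R^d$, $d\ge2$, be a bounded hold-all domain with boundary $\Sigma$. For an obstacle $S\Subset D$ put $\Omega_S=D\setminus\overline S$, and let $u(S,g)$ solve
$$-\Delta u=f\ \text{ in }\Omega_S,\qquad u=0\ \text{ on }\partial S,\qquad u=g_r+g\ \text{ on }\Sigma .$$
Here $g_r$ is known and $g$ is missing. Given an observation region $\omega\Subset\Omega_S$ and a target $u_d$, the cost and its linearization in $g$ are
$$J(S,g)=\frac12\int_\omega|u(S,g)-u_d|^2\,dx,\qquad J_1(S,g)=J(S,0)+\partial_gJ(S,0)\,g .$$
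The regret and the linearized regret of replacing a reference obstacle $S_0$ by $S_1$ are
$$R(S_1,S_0)=\sup_{g}\,[J(S_1,g)-J(S_0,g)],\qquad R_{\rm lin}(S_1,S_0)=\sup_{g}\,[J_1(S_1,g)-J_1(S_0,g)],$$
with suprema over $H^{1/2}(\Sigma)$. The problems in [10] use $J_1$ and restrict $g$ to a box. We return to box constraints in Section 3. The reference $S_0$ is not assumed to be optimal in any sense.

**Question.** For which observation regions is there an obstacle $S_1\neq S_0$ with $R(S_1,S_0)\le0$, or at least with $R(S_1,S_0)<\infty$?

To state the answer, let $E$ be the unbounded component of $\mathbb R^d\setminus\overline\omega$. We call $\Lambda=\partial E$ the *outer boundary* of $\omega$, and we say that $\omega$ *encloses* the subsets of $\widehat\omega=\mathbb R^d\setminus\overline E$. For Lipschitz $\omega$ and $C^2$ obstacles (Assumption 1) we prove the following.

- If $S_1\ne S_0$ and $R(S_1,S_0)<\infty$, then $\omega$ encloses one of the obstacles and $\Lambda$ is real analytic (Theorem 1).
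- Every closed connected analytic hypersurface in $D$ that encloses $\overline{S_0}$ is the outer boundary of a thin shell $\omega$ for which such an $S_1$ exists. If $f$ is analytic near the hypersurface, then for a suitable target $J(S_1,g)\le J(S_0,g)$ for all $g$, with equality for at most one $g$ (Theorem 4).
- If $R_{\rm lin}(S_1,S_0)<\infty$ and the two states with $g=0$ differ in $\omega$, then $\omega$ encloses one of the obstacles, $\Lambda$ is analytic on a dense open subset, and $\Lambda$ has no straight edge (Theorem 2).

Thus the outer boundaries that permit a change of shape with finite regret are exactly the analytic ones, even though the obstacles stay at a positive distance from them.

### 1.1 Reformulation via a quadratic expansion

We write $(\cdot,\cdot)_A$ and $\|\cdot\|_A$ for the inner product and norm of $L^2(A)$. The function $v_i(g)=u(S_i,g)-u(S_i,0)$ is harmonic in $\Omega_{S_i}$ and linear in $g$. For $a\in L^2(\omega)$ let $G_ia\in H^1_0(\Omega_{S_i})$ solve $-\Delta G_ia=a\chi_\omega$, and extend it by zero. Green's formula gives
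$$(a,v_i(g))_\omega=-(\partial_\nu G_ia,g)_\Sigma. \tag{1}$$
With the adjoint states $w_i=G_i(u(S_i,0)-u_d)$ we obtain
$$J(S_1,g)-J(S_0,g)=J(S_1,0)-J(S_0,0)+(\partial_\nu w_0-\partial_\nu w_1,g)_\Sigma-\tfrac12q(g), \tag{2}$$
where
$$q(g)=\|v_0(g)\|_\omega^2-\|v_1(g)\|_\omega^2 .$$
Without its last term, (2) is the decomposition used in [10]. Replacing $g$ by its multiples shows that
$$R(S_1,S_0)<\infty\ \Longrightarrow\ q\ge0,\qquad\quad R_{\rm lin}(S_1,S_0)<\infty\iff\partial_\nu w_0=\partial_\nu w_1\ \text{ on }\Sigma. \tag{3}$$

### 1.2 Related literature and novelty

In the linear theory [11, 12, 14] the control enters additively, so $q$ vanishes and finite regret is a linear constraint on the control. For shapes, [10] treats existence under box constraints, the passage from low-regret to no-regret solutions, and the shape gradient. We know of no earlier result that describes the shapes of finite regret or relates them to the observation region.

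The inequality $q\ge0$ resembles the monotonicity relations of impedance tomography [6]. Those concern energies and hold for all nested inclusions. By Theorem 1, the analogue for the $L^2(\omega)$-norm fails for every pair of distinct obstacles once $\Lambda$ has a non-analytic point.

Our necessary conditions end with a free boundary argument. It goes back to Williams [16] for the Pompeiu problem and was developed for non-scattering media by Cakoni and Vogelius [4] and by Salo and Shahgholian [15]. The treatment of edges follows the Taylor expansion idea of Elschner and Hu [5]. In those works an overdetermined equation is the hypothesis. For the exact regret we have only an inequality, and we extract the equation by a variant of the classical proof that accretive operators are closable [8, Chapter V].

The converse rests on an estimate for the product of an interior and an exterior harmonic function (Proposition 2), which we have not found in the literature. It is related in spirit to Boutet de Monvel's work on the Poisson semigroup of an analytic manifold [2]. Its proof combines Riemann's method, Cauchy estimates on a scale of domains, and Blagoveshchenskii's device of deriving a hyperbolic equation for the inner product of two solutions (see [7]).

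Section 2 proves the necessary conditions, and Section 3 applies them to box constraints. Section 4 proves the product estimate. Section 5 uses it to construct improvements, and Section 6 concludes.

## 2 Rigidity analysis

### 2.1 Analysis of an overdetermined equation

The following assumption is in force throughout.

**Assumption 1.**

(i) $D$ and all obstacles $S\Subset D$ are bounded domains with connected $C^2$ boundary.

(ii) $\omega\Subset D$ is a Lipschitz domain, and $\overline\omega$ is disjoint from the closures of the obstacles.

(iii) $f\in L^2(D)$, $g_r\in H^{1/2}(\Sigma)$ and $u_d\in L^2(\omega)$.

Put $K=\overline{S_0}\cup\overline{S_1}$, and let $U$ be the unbounded component of $\mathbb R^d\setminus K$. Then $U\cap D$ is a component of $D\setminus K$.

We use the Phragmén–Brouwer property of $\mathbb R^d$: if neither of two disjoint compact sets separates two points, then their union does not. In particular, $U\cap E$ is the unbounded component of $\mathbb R^d\setminus(K\cup\overline\omega)$. We also use that a harmonic function with zero Cauchy data on $\Sigma$ remains harmonic when it is extended by zero across $\Sigma$.

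The first lemma is a version of Schiffer's uniqueness argument.

**Lemma 1.** Let $z_0,z_1$ be continuous near $K$, with $z_i=0$ on $\overline{S_i}$ and $z_1>0$ in $\Omega_{S_1}$. If $z_0=z_1$ in a component $V$ of $D\setminus K$, then $V=\Omega_{S_1}$. If also $z_0>0$ in $\Omega_{S_0}$, then $S_0=S_1$.

*Proof.* At a point of $\partial V\cap D\subset K$ the two functions agree and one of them vanishes. Hence the point belongs to $\overline{S_1}$. So $V$ is open and closed in the connected set $\Omega_{S_1}$. The last claim follows by symmetry. ∎

We quote the following regularity theorem. It rests on [1, 3, 9]; see [15, Theorem 1.4 and Section 1.3], and also [4].

**Lemma 2.** Let $\omega$ be Lipschitz and $x_0\in\partial\omega$. Let $h$ be real analytic near $x_0$ with $h(x_0)\ne0$. Suppose that, in a ball about $x_0$, a function $W$ satisfies $-\Delta W=h\chi_\omega$ and vanishes outside $\omega$. Then $\partial\omega$ is real analytic near $x_0$.

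We say that $\Lambda$ has a *straight edge* at $x_0$ if, near $x_0$, the set $\omega$ is the intersection or the union of two half-spaces bounded by distinct hyperplanes through $x_0$. For $d=2$ this is a polygonal corner.

**Proposition 1.** Let $h$ be harmonic in $D\setminus K$ and not identically zero in $\omega$. Suppose that there is $W$ with
$$-\Delta W=h\chi_\omega\ \text{ in }D\setminus K,\qquad W=0\ \text{ in }E\text{ near }\Lambda. \tag{4}$$
Then:

(a) $\omega$ encloses at least one of $S_0,S_1$;

(b) $\Lambda$ is analytic near each of its points where $h\neq0$, and its analytic points are dense in $\Lambda$;

(c) $\Lambda$ has no straight edge.

*Proof.* (a) Otherwise $K\subset E$. Then $W\chi_{\widehat\omega}$ has compact support in $D\setminus K$ and solves the equation in (4). Testing with $h$ gives $\|h\|_\omega^2=0$, a contradiction.

(b) The first claim is Lemma 2. Suppose that $h=0$ on a nonempty relatively open set $O\subset\Lambda$. Since $h$ vanishes only to finite order, there is a derivative $\partial^\alpha h$ that vanishes on $O$ and has nonzero gradient at some point of $O$. Near that point, $O$ is contained in an analytic hypersurface. By invariance of domain it coincides with that hypersurface.

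(c) Let $0$ be an edge point, with faces in the hyperplanes $\{\ell_1=0\}$ and $\{\ell_2=0\}$. The Cauchy–Kovalevskaya theorem gives an analytic solution $V$ of $-\Delta V=h$ in a ball about $0$, with zero Cauchy data on $\{\ell_1=0\}$. Since $W\in C^1$ has zero Cauchy data on both faces, unique continuation gives $V=W$ in $\omega$ near $0$. Hence $V$ vanishes to second order on both hyperplanes. Moreover $V\not\equiv0$ and $\Delta^2V=0$.

A nonzero homogeneous Taylor term of $V$ is therefore biharmonic and divisible by $\ell_1^2\ell_2^2$. Differentiate it along the edge for as long as the result is nonzero. This produces a polynomial with the same properties in the two transversal variables only. In polar coordinates it has the form $r^{n+1}\Theta(\theta)$ with $n\ge3$, where $\Theta$ has double zeros at $0$ and at some $\theta_0\notin\pi\mathbb Z$. The double zero at $0$ places $\Theta$ in the span of
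$$\sin n\theta\,\sin\theta\qquad\text{and}\qquad\sin n\theta\,\cos\theta-n\cos n\theta\,\sin\theta .$$
The Wronskian of these functions is $n^2\sin^2\theta-\sin^2n\theta$, which is positive at $\theta_0$. Thus $\Theta=0$, a contradiction. ∎

### 2.2 Obstacles of finite regret

The next lemma converts an inequality into identities.

**Lemma 3.** Let $T,A$ be linear maps from a real vector space into a real Hilbert space $X$, with $(Tg,Ag)\ge0$ for all $g$. Let $\Xi$ be the set of $\xi\in X$ for which there is $\eta\in X$ with
$$(\xi,Ag)=(\eta,Tg)\quad\text{for all }g.$$
Then the range of $T$ lies in $\overline\Xi$.

*Proof.* Let $\mathcal Z\subset X\times X$ be the closure of the set of pairs $[Tg,Ag]$. Then $(x,y)\ge0$ for all $[x,y]\in\mathcal Z$, and $\Xi$ is the space of second components of $\mathcal Z^\perp$.

If $n\perp\Xi$, then $[0,n]\in\mathcal Z^{\perp\perp}=\mathcal Z$. Hence $(Tg,Ag+cn)\ge0$ for all real $c$, which forces $n\perp Tg$. Therefore $Tg\in\Xi^{\perp\perp}=\overline\Xi$. ∎

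**Theorem 1.** Suppose that Assumption 1 holds and $S_1\ne S_0$. If $R(S_1,S_0)<\infty$, or more generally if $q\ge0$, then $\omega$ encloses at least one of the obstacles and $\Lambda$ is real analytic.

*Proof.* By (3) we may assume $q\ge0$.

*Step 1: $\overline\omega\subset U$.* Since $q\ge0$, the functional $v_0(g)|_\omega\mapsto(1,v_1(g))_\omega$ is well defined and bounded in the norm of $L^2(\omega)$. Let $b\in L^2(\omega)$ represent it. By (1), $G_0b$ and $G_11$ have the same Cauchy data on $\Sigma$.

Suppose that $\overline\omega\not\subset U$. Then $\overline\omega\cap U=\emptyset$, so $G_0b=G_11$ in $U$. As $G_11>0$ in $\Omega_{S_1}$, Lemma 1 gives $U\cap D=\Omega_{S_1}\supset\overline\omega$, a contradiction.

*Step 2: for each $x_0\in\Lambda$ there is $g_0$ with $v_0(g_0)(x_0)\ne v_1(g_0)(x_0)$.* Otherwise the Green functions of $\Omega_{S_0}$ and $\Omega_{S_1}$ with pole $x_0$ have the same Cauchy data on $\Sigma$. Their difference is then harmonic in $U$ and vanishes there. Lemma 1 gives $S_0=S_1$, which is excluded.

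*Step 3: a quadrature identity.* Let $X=H^{1/2}(\partial S_0)\times H^{1/2}(\partial S_1)$. Let $P_g$ be the harmonic extension of $g$ to $D$, and let $Tg\in X$ be its pair of traces. For $\xi=(\xi_0,\xi_1)\in X$, let $\mathcal E_i\xi$ be harmonic in $\Omega_{S_i}$, equal to $\xi_i$ on $\partial S_i$, and zero on $\Sigma$. Then $v_i(g)=P_g-\mathcal E_iTg$.

Regard $\mathcal E=\mathcal E_1-\mathcal E_0$ as a bounded operator $X\to L^2(\omega)$. We have
$$q(g)=(\mathcal ETg,\,v_0(g)+v_1(g))_\omega=(Tg,Ag)_X,\qquad Ag:=\mathcal E^*\big(v_0(g)+v_1(g)\big).$$
Fix $x_0\in\Lambda$. The functional $\xi\mapsto(\mathcal E\xi)(x_0)$ is continuous on $X$, and it is nonzero at $Tg_0$ by Step 2. By Lemma 3 it is nonzero at some $\xi\in\Xi$. The function $h=\mathcal E\xi$ is harmonic in $D\setminus K$, satisfies $h(x_0)\ne0$, and obeys
$$2(h,P_g)_\omega=(\eta,Tg)_X+\big(h,(\mathcal E_0+\mathcal E_1)Tg\big)_\omega\quad\text{for all }g.$$
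The right-hand side is a bounded functional of $Tg$. Hence there is a distribution $\mu$ supported in $K$ such that
$$\int_\omega hP\,dx=\langle\mu,P\rangle\quad\text{for all }P\text{ harmonic near }\overline D. \tag{5}$$

*Step 4: conclusion.* Let $W$ be the Newtonian potential of $h\chi_\omega-\mu$. Inserting fundamental solutions with poles outside $\overline D$ into (5) shows that $W=0$ outside $\overline D$. Hence $W=0$ in $U\cap E$, and by Step 1 it satisfies (4). Proposition 1 shows that $\omega$ encloses an obstacle and that $\Lambda$ is analytic near $x_0$. The point $x_0$ was arbitrary. ∎

**Theorem 2.** Suppose that Assumption 1 holds, that $R_{\rm lin}(S_1,S_0)<\infty$, and that $h=u(S_0,0)-u(S_1,0)$ is not identically zero in $\omega$. Then conclusions (a)–(c) of Proposition 1 hold.

*Proof.* The function $W=w_0-w_1$ solves the equation in (4). By (3) it has zero Cauchy data on $\Sigma$, so it vanishes in $U\cap E$. If $\overline\omega\subset U$, this proves (4).

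Otherwise $\overline\omega\cap U=\emptyset$. Then $w_0=w_1$ is harmonic in $U\cap D$, and at each boundary point of this set one of the two functions vanishes. So both vanish in $U\cap D$. Unique continuation gives $w_i=0$ in the connected set $E\setminus\overline{S_i}$, and (4) holds again. ∎

## 3 From bounded to unbounded missing data

As in [10], we now generate obstacles $S(\varphi)=(I+\varphi)(S)$ from a set $\mathcal O$ of deformation fields that is compact in $C^2(\overline D;\mathbb R^d)$. Each $I+\varphi$ is a diffeomorphism of $\overline D$ that fixes $\Sigma$ pointwise, each $S(\varphi)$ satisfies Assumption 1, and $S_0$ is one of these obstacles. For fixed $g$, the map $\varphi\mapsto u(S(\varphi),g)|_\omega\in L^2(\omega)$ is continuous. This follows by pulling back to $\Omega_S$; compare [10, Proposition 2].

The low-regret functional of [10] for the box $[-m,m]$ is
$$\mathcal J_{m,\varepsilon}(\varphi)=\sup_{g\in H^{1/2}(\Sigma),\ |g|\le m}\Big[J_1(S(\varphi),g)-J_1(S_0,g)-\frac\varepsilon2\|g\|_\Sigma^2\Big].$$
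The case $\varepsilon=0$ is the no-regret functional.

**Theorem 3.** In this setting, let $m_n\to\infty$ and $0\le\varepsilon_n\to0$, and let the target $u_d$ be arbitrary.

(i) Suppose that $\omega$ encloses none of the obstacles, or that $\Lambda$ has a straight edge, or that a nonempty open part of $\Lambda$ is nowhere analytic. If $\varphi_n$ minimizes $\mathcal J_{m_n,\varepsilon_n}$, then $u(S(\varphi_n),0)\to u(S_0,0)$ in $L^2(\omega)$, and the minimal values tend to zero. If moreover $f$ is bounded and all states $u(S(\varphi),0)$ are positive, then $\overline{S(\varphi_n)}\to\overline{S_0}$ in the Hausdorff distance.

(ii) Suppose that $\omega$ encloses none of the obstacles, or that $\Lambda$ is not analytic. If $\varphi_n$ minimizes the same functional with $J$ in place of $J_1$, then $\overline{S(\varphi_n)}\to\overline{S_0}$ in the Hausdorff distance.

*Proof.* The functional vanishes at the reference field, so its minimal values are nonpositive. Let $\varphi$ be a limit point of $(\varphi_n)$ and put $S_1=S(\varphi)$. Every bounded $g\in H^{1/2}(\Sigma)$ is admissible for large $n$. In case (i) this gives $J_1(S_1,g)\le J_1(S_0,g)$, and by density $R_{\rm lin}(S_1,S_0)\le0$.

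Theorem 2 now shows that $u(S_1,0)=u(S_0,0)$ in $\omega$. By compactness the whole sequence of states converges. Taking $g=0$ bounds the minimal values from below by $J(S(\varphi_n),0)-J(S_0,0)$, which tends to zero.

The two states agree in the whole component of $D\setminus K$ that contains $\omega$. Under the additional hypotheses, Lemma 1 therefore gives $S_1=S_0$ for every limit point, and Hausdorff convergence follows.

In case (ii) the same argument gives $R(S_1,S_0)\le0$, and Theorem 1 yields $S_1=S_0$. ∎

For the Laplace equation and the exact regret, one fixed box suffices.

**Corollary 1.** Let $f=0$ and $\|g_r\|_{L^\infty}<m$. If $S_1\ne S_0$ and $J(S_1,g)\le J(S_0,g)$ whenever $|g|\le m$, then the conclusions of Theorem 1 hold.

*Proof.* Put $\Phi(g)=J(S_0,g)-J(S_1,g)$. Both states vanish for $g=-g_r$, so $\Phi(-g_r)=0$. By (2),
$$q(g)=\Phi(-g_r+g)+\Phi(-g_r-g),$$
which is nonnegative when $\|g\|_{L^\infty}$ is small. Homogeneity and density give $q\ge0$. ∎

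## 4 An estimate for products of harmonic functions

To prove $q\ge0$ we must control an integral over $\omega$ by traces on the obstacle. The difficulty is that $v_0(g)$ can be arbitrarily small on the obstacle and arbitrarily large in $\omega$. Near an analytic hypersurface, this growth is cancelled by the decay of an exterior harmonic function.

Let $\Lambda$ be a closed connected real analytic hypersurface. Let $t$ be the signed distance to $\Lambda$, negative inside, and put $\Gamma_s=\{t=s\}$. Fix $\tau_0\in(0,1)$ so small that $(t,y)\mapsto y+t\nu(y)$ is an analytic diffeomorphism on $[-4\tau_0,4\tau_0]\times\Lambda$. Denote its Jacobian by $\varrho$.

If $P$ is harmonic, then $p=\varrho^{1/2}P$ satisfies
$$\partial_t^2p=L_tp,\qquad L_t=-\varrho^{1/2}\Delta_{\Gamma_t}\varrho^{-1/2}+\varrho^{-1/2}\partial_t^2(\varrho^{1/2}). \tag{6}$$
The operator $L_t$ is symmetric in $L^2(\Lambda)$.

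Choose finitely many analytic charts whose real cubes $|y|\le1$ cover $\Lambda$. Here $|\cdot|$ is the maximum norm of $\mathbb C^{d-1}$. In each chart write $L_t=\sum_{|\alpha|\le2}a_\alpha(t,y)\partial^\alpha$. We take the charts so small that the parametrization, $\varrho^{1/2}$ and the $a_\alpha$ extend holomorphically in $y$ to a neighbourhood of $\{|y|\le2\}$. We also require these extensions to be bounded and Lipschitz in $(t,y)$ for $|t|\le3\tau_0$.

**Lemma 4.** For each $\kappa>0$ there is $C$ with the following property. Let $0<\lambda\le1$, and let $t_j,t_j'\in[-3\tau_0,3\tau_0]$ satisfy $|t_j'-t_j|\le\kappa\lambda$. Define
$$B_0=I,\qquad B_j=L_{t_j'}B_{j-1}-B_{j-1}L_{t_j}.$$
Then for $k\ge1$, $|y|\le1$ and holomorphic $\psi$,
$$|B_k\psi(y)|\le\Big(\frac{Ck^2}{\lambda}\Big)^k\sup_{|z-y|<\lambda}|\psi(z)| .$$
The same bound holds for the formal adjoint $B_k^*$ in $L^2(\Lambda)$.

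*Proof.* Let $B$ be a differential operator with holomorphic coefficients, and let $\frac12\le\theta\le1$. Define $\|B\|_\theta$ as the supremum of $|B\psi(y)|$ over complex $|y|\le2-\theta$ and over holomorphic $\psi$ with $|\psi|\le1$ on $\{|z-y|<\theta\lambda\}$. We claim that, for $|t'-t|\le\kappa\lambda$ and $\theta+\epsilon\le1$,
$$\|L_{t'}B-BL_t\|_{\theta+\epsilon}\le\frac{C}{\lambda\epsilon^2}\|B\|_\theta. \tag{7}$$

Take $y,\psi$ as in the definition of $\|\cdot\|_{\theta+\epsilon}$. Let $B^{(\beta)}$ be obtained by applying $\partial^\beta$ to the coefficients of $B$. By Leibniz's rule, $(L_{t'}B-BL_t)\psi(y)$ equals
$$\sum_\alpha B\big[(a_\alpha(t',y)-a_\alpha(t,\cdot))\,\partial^\alpha\psi\big](y)+\sum_\alpha\sum_{0\ne\beta\le\alpha}\binom\alpha\beta a_\alpha(t',y)\,B^{(\beta)}\partial^{\alpha-\beta}\psi(y),$$
where $y$ is frozen inside the bracket.

On $\{|z-y|<\theta\lambda\}$ we have $|a_\alpha(t',y)-a_\alpha(t,z)|\le C\lambda$. Cauchy's estimate gives $|\partial^\gamma\psi|\le2(\epsilon\lambda)^{-|\gamma|}$ there for $|\gamma|\le2$. This bounds the first sum by the right-hand side of (7).

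For the second sum, let $\phi$ be holomorphic and bounded on the same polydisc. The function $\zeta\mapsto B[\phi(\cdot-\zeta)](y+\zeta)$ is holomorphic and bounded by $\|B\|_\theta\sup|\phi|$ for $|\zeta|\le\epsilon$. Its derivative of order $\beta$ at $0$ is $B^{(\beta)}\phi(y)$. Hence
$$|B^{(\beta)}\phi(y)|\le2\epsilon^{-|\beta|}\|B\|_\theta\sup|\phi| .$$
Take $\phi=\partial^{\alpha-\beta}\psi$. Since $|\alpha-\beta|\le1$, we obtain (7).

Now apply (7) $k$ times with $\epsilon=1/(2k)$, starting from $\|I\|_{1/2}=1$. For the adjoint, the symmetry of $L_t$ shows that $(-1)^kB_k^*$ has the same form as $B_k$, with $t_j$ and $t_j'$ interchanged. ∎

For a given $s$ we put
$$[P]_\pm^2=\int_{0<\pm(t-s)<2\tau_0}|t-s|\,\big(P^2+|\nabla P|^2\big)\,dx .$$

**Proposition 2.** There are $\delta_0,C>0$, depending only on $\Lambda$ and $\tau_0$, such that the following holds for $-\delta_0\le s<r\le0$. Let $P$ be harmonic near $\{s-2\tau_0\le t\le r\}$. Let $H$ be harmonic in $\{s<t<s+2\tau_0\}$ and smooth up to $\Gamma_s$. Then
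$$\big|(P,H)_{\Gamma_r}-(P,H)_{\Gamma_s}\big|\le C(r-s)\,[P]_-\,[H]_+ . \tag{8}$$

The right-hand side involves no values of $P$ beyond $\Gamma_s$.

*Proof. Step 1: Riemann's identity.* Put $\ell=r-s$, $p=\varrho^{1/2}P$ and $h=\varrho^{1/2}H$. Primes denote derivatives in $t$. For $(\sigma,\tau)\in[s,r]\times[0,\tau_0]$ and a differential operator $B=B(\sigma,\tau)$ on $\Lambda$, define
$$\begin{aligned}
\langle B\rangle&=(Bp(\sigma-\tau),h(\sigma+\tau))_\Lambda,\\
\{B\}&=(Bp(\sigma-\tau),h'(\sigma+\tau))_\Lambda-(p'(\sigma-\tau),B^*h(\sigma+\tau))_\Lambda,\\
\mathcal CB&=L_{\sigma+\tau}B-BL_{\sigma-\tau}.
\end{aligned}$$
Then $\partial_\tau\langle B\rangle=\langle\partial_\tau B\rangle+\{B\}$. By (6), $\partial_\sigma\{B\}=\{\partial_\sigma B\}+\langle\mathcal CB\rangle$. Therefore
$$\partial_\sigma\{B\}-\partial_\tau\langle\partial_\sigma B\rangle=\langle\mathcal CB-\partial_\sigma\partial_\tau B\rangle. \tag{9}$$

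Define
$$Y_0=I,\qquad Y_{k+1}(\sigma,\tau)=\int_r^\sigma\!\!\int_0^\tau(\mathcal CY_k)(\sigma',\tau')\,d\tau'\,d\sigma' .$$
The operator $B=Y_0+\dots+Y_N$ equals $I$ for $\sigma=r$ and for $\tau=0$. It satisfies $\mathcal CB-\partial_\sigma\partial_\tau B=\mathcal CY_N$. Write $F=\langle I\rangle$ and integrate (9) over the rectangle:
$$\begin{aligned}
F(r,0)-F(s,0)={}&F(r,\tau_0)-F(s,\tau_0)-\sum_{k=1}^N\int_s^r\langle\partial_\sigma Y_k\rangle(\sigma,\tau_0)\,d\sigma\\
&-\sum_{k=1}^N\int_0^{\tau_0}\{Y_k\}(s,\tau)\,d\tau-\int_s^r\!\!\int_0^{\tau_0}\langle\mathcal CY_N\rangle\,d\tau\,d\sigma .
\end{aligned} \tag{10}$$
The left-hand side is the difference to be estimated in (8).

*Step 2: pointwise bounds.* Let $x=(t,y)$ and $\tau\le2\tau_0$. If $P$ is harmonic in the ball of radius $\tau/2$ about $x$, let $M_P(x,\tau)^2$ be the mean of $P^2+|\nabla P|^2$ over that ball. The interior derivative estimates for $P$ and $\nabla P$ give a constant $c_0\in(0,\frac12)$ such that $p(t,\cdot)$ is holomorphic on $\{|z-y|<c_0\tau\}$ and
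$$|p(t,y)|+|p'(t,y)|+\tau^{-1}\sup_{|z-y|<c_0\tau}|p(t,z)-p(t,y)|\le CM_P(x,\tau). \tag{11}$$

Up to sign, $Y_k(\sigma,\tau)$ is an integral of operators $B_k$ as in Lemma 4, with $|t_j'-t_j|\le2\tau$, over a set of measure at most $\ell^k\tau^k/(k!)^2$. For $\partial_\sigma Y_k$ the measure is at most $k\ell^{k-1}\tau^k/(k!)^2$. Apply Lemma 4 with $\kappa=2/c_0$ and use $k^k\le e^kk!$. For $k\ge1$ and $c_0\tau\le\lambda\le1$ we obtain, at the point $y$,
$$|Y_k\psi|+|Y_k^*\psi|+\ell\,|(\partial_\sigma Y_k)\psi|+\lambda\,|(\mathcal CY_k)\psi|\le\Big(\frac{C_1\ell\tau}{\lambda}\Big)^k\sup_{|z-y|<\lambda}|\psi|. \tag{12}$$

Put $C_2=C_1/c_0$, and choose $\delta_0\le\tau_0/4$ with $C_2\delta_0\le\frac12$. Split $p(t,\cdot)$ into the constant $p(t,y)$ and a remainder. Use (12) with $\lambda=1$ for the constant and with $\lambda=c_0\tau$ for the remainder. Together with (11), this gives
$$|Y_kp(t)|+|Y_k^*p(t)|+\ell\,|(\partial_\sigma Y_k)p(t)|\le C\tau\,(C_2\ell)^kM_P(x,\tau)\quad\text{at }y. \tag{13}$$
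The same bounds hold for $h$, with $M_H$ in place of $M_P$.

*Step 3: the terms of (10).* For some small $\epsilon>0$, the function $P$ is harmonic and bounded in the $\epsilon$-neighbourhood of $\{s-2\tau_0\le t\le r\}$. We may thus apply (12) to $p(\sigma-\tau)$ with $\lambda=c_0(\tau+\epsilon)$. For fixed $P$ and $H$, the last term of (10) is then $O(2^{-N})$, and it disappears as $N\to\infty$.

At $\tau=\tau_0$, the balls that define $M_P$ and $M_H$ lie in the respective regions $\tau_0/4\le|t-s|\le7\tau_0/4$. Hence $M_P\le C[P]_-$ and $M_H\le C[H]_+$ there. By (11) and (13), the terms of (10) at $\tau=\tau_0$ are bounded by
$$C\Big(\ell+\sum_{k\ge1}(C_2\ell)^k\Big)[P]_-[H]_+\le C\ell\,[P]_-[H]_+ .$$

Finally, (11) and (13) give
$$\sum_{k\ge1}|\{Y_k\}(s,\tau)|\le C\ell\,\tau\int_\Lambda M_P((s-\tau,y),\tau)\,M_H((s+\tau,y),\tau)\,dy .$$
On the balls that occur here, $|t-s|$ is comparable to $\tau$. By Fubini's theorem,
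$$\int_0^{\tau_0}\!\!\int_\Lambda\tau\, M_P((s-\tau,y),\tau)^2\,dy\,d\tau\le C[P]_-^2,$$
and likewise for $H$. The Cauchy–Schwarz inequality completes the proof. ∎

## 5 Construction of no-regret improvements

### 5.1 Thin observation shells

Let $\widehat\omega\Subset D$ be a domain with connected real analytic boundary $\Lambda$, and let $S_0\Subset\widehat\omega$ be any obstacle. Choose $\tau_0$ as in Section 4, with $\{|t|\le4\tau_0\}\subset\Omega_{S_0}$. For small $\delta>0$ set
$$\omega=\{-\delta<t<0\},\qquad S_1=\{t<-2\delta\},\qquad\Gamma=\partial S_1. \tag{14}$$

**Lemma 5.** Let $P\in H^1(\widehat\omega\setminus\overline{S_0})$ be harmonic and zero on $\partial S_0$. Let $H\in H^1(\Omega_{S_1})$ be harmonic and zero on $\Sigma$. For small $\delta$, with $C$ independent of $\delta$, $P$ and $H$,
$$|(P,H)_\omega-\delta(P,H)_\Gamma|\le C\delta^2\|P\|_\Gamma\|H\|_\Gamma,\qquad\|H\|_\omega^2\le(\delta+C\delta^2)\|H\|_\Gamma^2. \tag{15}$$
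In particular, if $P=H$ on $\Gamma$, then
$$\|P\|_\omega^2-\|P-H\|_\omega^2\ge\frac\delta2\|P\|_\Gamma^2. \tag{16}$$

*Proof.* By density we may assume that $H$ is smooth up to $\Gamma$. Let $\vartheta$ solve $-\Delta\vartheta=1$ in $S_1\setminus\overline{S_0}$ with zero boundary values. Green's formula gives
$$\int_{S_1\setminus\overline{S_0}}\big(P^2+2\vartheta|\nabla P|^2\big)\,dx=\int_\Gamma P^2|\partial_\nu\vartheta|\,ds .$$
These domains satisfy interior and exterior ball conditions uniformly in $\delta$. The usual barriers therefore give $|\partial_\nu\vartheta|\le C$, and they bound $\vartheta$ below by a fixed multiple of the distance to the boundary. With $s=-2\delta$ it follows that $[P]_-\le C\|P\|_\Gamma$. The same argument in $\Omega_{S_1}$ gives $[H]_+\le C\|H\|_\Gamma$. Integrating (8) over $-\delta<r<0$ proves the first estimate.

For the second estimate we use
$$\frac{d}{dr}\|H\|_{\Gamma_r}^2=-2\int_{D\cap\{t>r\}}|\nabla H|^2\,dx+\int_{\Gamma_r}H^2\,\partial_t\log\varrho\,ds\le C\|H\|_{\Gamma_r}^2$$
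and Gronwall's lemma. Finally, the left-hand side of (16) equals $2(P,H)_\omega-\|H\|_\omega^2$, which is at least $(\delta-3C\delta^2)\|P\|_\Gamma^2$. ∎

We also need two classical facts. Call a family of functions indexed by $\delta$ *uniformly analytic* if, for small $\delta$, its members extend holomorphically to a fixed complex neighbourhood of $\Lambda$, with a fixed bound. Let $-2\delta\le s\le0$, and consider a Poisson equation with uniformly analytic right-hand side.

- **(A)** The solution with uniformly analytic Cauchy data on $\Gamma_s$ is uniformly analytic. This is the Cauchy–Kovalevskaya theorem.
- **(B)** Suppose that a solution is bounded in $H^1$ on a one-sided collar of $\Gamma_s$ of width $\tau_0$ and has uniformly analytic Dirichlet data on $\Gamma_s$. Then it is uniformly analytic. This is the boundary analyticity theorem of Morrey and Nirenberg [13].

The constants are uniform because, in the coordinates $(t-s,y)$, the boundary is fixed and the coefficients of $\Delta$ obey analytic bounds independent of $s$.

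### 5.2 Improvements for the exact regret

**Theorem 4.** Let $\Lambda$ be analytic and $S_0\Subset\widehat\omega$ as above. Let $\omega$ and $S_1$ be given by (14), with $\delta$ sufficiently small.

(i) We have $q(g)\ge\frac\delta2\|v_0(g)\|_\Gamma^2>0$ for all $g\neq0$. Moreover, $R(S_1,S_0)<\infty$ for all $f$, $g_r$ and $u_d$.

(ii) If $f$ is real analytic near $\Lambda$, and $\delta$ is small depending also on $f$, then there is a target $u_d$ such that
$$J(S_1,g)\le J(S_0,g)-\frac\delta4\|u(S_0,g)\|_\Gamma^2\quad\text{for all }g\in H^{1/2}(\Sigma).$$
The last norm vanishes for at most one $g$.

*Proof.* (i) Apply (16) with $P=v_0(g)$ and $H=v_0(g)-v_1(g)$. If $v_0(g)=0$ on $\Gamma$, then it vanishes in $S_1\setminus\overline{S_0}$, and unique continuation gives $g=0$.

Next put $z=u(S_0,0)$ and $H_g=u(S_0,g)-u(S_1,g)$. The function $H_g$ is harmonic in $\Omega_{S_1}$, vanishes on $\Sigma$, and equals $z+v_0(g)$ on $\Gamma$. We have
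$$\Phi(g):=J(S_0,g)-J(S_1,g)=(H_g,v_0(g))_\omega+(H_g,z-u_d)_\omega-\tfrac12\|H_g\|_\omega^2. \tag{17}$$
Apply (15) and substitute $v_0(g)=H_g-z$ on $\Gamma$. This gives
$$\Phi(g)\ge\tfrac\delta4\|H_g\|_\Gamma^2-C'\|H_g\|_\Gamma,$$
with $C'$ independent of $g$. Hence $\Phi$ is bounded below.

(ii) Let $\psi$ solve $-\Delta\psi=f$ in $S_1\setminus\overline{S_0}$ with zero boundary values. By (B), for small $\delta$ it continues beyond $\Lambda$ as a solution of the same equation. Take $u_d=\psi|_\omega$.

Then $P=u(S_0,g)-\psi$ is admissible in Lemma 5, and $P=H_g=u(S_0,g)$ on $\Gamma$. Moreover, $2J(S_0,g)=\|P\|_\omega^2$ and $2J(S_1,g)=\|P-H_g\|_\omega^2$. The inequality is therefore (16). The last claim holds because $g\mapsto v_0(g)|_\Gamma$ is injective. ∎

Theorems 1 and 4 together give the announced characterization.

**Corollary 2.** Let $\widehat\omega\Subset D$ be a Lipschitz domain with connected boundary $\Lambda$. Let $S_0\Subset\widehat\omega$ be an obstacle, and let $f$ be real analytic near $\Lambda$. The following statements are equivalent.

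(a) $\Lambda$ is real analytic.

(b) There are an observation region with outer boundary $\Lambda$, a target, and an obstacle $S_1\ne S_0$ such that Assumption 1 holds and $R(S_1,S_0)<\infty$.

(c) These objects can be chosen so that $J(S_1,g)\le J(S_0,g)$ for all $g$, with equality for at most one $g$.

**Remark 1.** The computations in [10] use $f=1$, the disc $D=\{|x|<2\}$ and the annulus $\omega=\{1<|x|<7/4\}$. This geometry admits improvements although the shell is not thin.

Indeed, let $S_i=\{|x|<\rho_i\}$ with $0<\rho_0<\rho_1<1$. Each Fourier mode of $v_i(g)$ has a positive radial profile. By the maximum principle the profile is strictly smaller in $\omega$ for $i=1$, so $q(g)>0$ for $g\ne0$. Let $u_d=\psi|_\omega$, where $\psi$ is the radial solution of $-\Delta\psi=1$ that vanishes at $\rho_0$ and $\rho_1$. Then
$$J(S_0,g)-J(S_1,g)=\tfrac12\,q\big(g_r+g-\psi|_\Sigma\big)\ge0 .$$
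By Theorem 1, an arbitrarily small smooth non-analytic perturbation of the circle $|x|=7/4$ makes the regret of this pair, and of every other pair of distinct obstacles, infinite.

### 5.3 Testing the linearized regret

Every analytic $\Lambda$ enclosing $\overline{S_0}$ also admits a pair of finite linearized regret, under the hypotheses below. The same example shows that the linearized criterion can recommend a change whose exact regret is infinite.

**Theorem 5.** In the setting (14), let $f$ be real analytic near $\Lambda$, and suppose that $z=u(S_0,0)$ is not identically zero on $\Lambda$. For small $\delta$ there is a target such that, with the larger obstacle $S_1$ as the reference,
$$R_{\rm lin}(S_0,S_1)\le-\frac\delta4\|z\|_\Gamma^2<0,\qquad R(S_0,S_1)=+\infty .$$

*Proof.* By (B), the function $H=z-u(S_1,0)$ is uniformly analytic. Using (A), let $V_1$ solve $-\Delta V_1=H$ with zero Cauchy data on $\Lambda$. Let $V_2$ be harmonic with the same Cauchy data as $V_1$ on $\Gamma_{-\delta}$. Define
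$$W=0\ \text{ for }t\ge0,\qquad W=V_1\ \text{ in }\omega,\qquad W=V_2\ \text{ for }-2\delta\le t\le-\delta .$$
Then $-\Delta W=H\chi_\omega$ in $\Omega_{S_1}$.

Let $V_3$ be harmonic in $S_1\setminus\overline{S_0}$, zero on $\partial S_0$, and equal to $V_2$ on $\Gamma$. By (B) it continues harmonically beyond $\Lambda$. Choose $\zeta\in C_c^\infty(\widehat\omega)$ equal to one near $\{t\le-\delta\}$, and set $u_d=z+\Delta(\zeta V_3)$ in $\omega$.

The adjoint states for this target are $w_0=\zeta V_3$ and $w_1=\zeta V_3-W$. Both vanish near $\Sigma$. By (2), the function $\Phi$ of (17) satisfies
$$\Phi(g)=\Phi(0)+\tfrac12q(g).$$
Thus $R_{\rm lin}(S_0,S_1)=\Phi(0)$, and $R(S_0,S_1)=+\infty$ by Theorem 4(i).

To estimate $\Phi(0)$, we first show that the traces $v_0(g)|_\Gamma$ are dense in $L^2(\Gamma)$. If $\mu$ is orthogonal to all of them, then the Green potential of $\mu\,ds$ in $\Omega_{S_0}$ has zero Cauchy data on $\Sigma$. It therefore vanishes in $\Omega_{S_1}$, then on $\Gamma$, and then in $S_1\setminus\overline{S_0}$. So $\mu=0$.

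Choose $g_n$ with $v_0(g_n)\to-z$ in $L^2(\Gamma)$. Then $\|H_{g_n}\|_\Gamma\to0$, and (15) and (17) give $\Phi(g_n)\to0$. By Theorem 4(i),
$$\Phi(0)=-\tfrac12\lim_{n\to\infty}q(g_n)\le-\tfrac\delta4\|z\|_\Gamma^2 .$$
Since $z$ is continuous near $\Lambda$, we have $\|z\|_\Gamma>0$ for small $\delta$. ∎

## 6 Conclusion and outlook

Under Assumption 1 and with unrestricted missing data, a change of obstacle can have finite regret only if the observation region encloses an obstacle and has an analytic outer boundary. Conversely, every analytic hypersurface around the reference obstacle occurs as such a boundary. For polyhedral or non-enclosing regions, the box-constrained solutions gain nothing over the reference in the limit of large boxes and vanishing regularization.

The characterization concerns the outer boundary only. We have not shown that the inner boundary of $\omega$ must be analytic, and we have not determined which thick analytic shells admit improvements. Theorem 3 gives no rate of convergence. A rate would measure how much can be gained without regret for a box of a given size.
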